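# Locality and Acceleration: Step-Size-Free O(1/T) Rates for Counterfactual Regret Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual regret minimization (CFR) solves extensive-form games by running regret matching at every information set. It needs no step size, but its guaranteed rate is $O(T^{-1/2})$, whereas optimistic mirror descent attains $O(1/T)$. The faster rate rests on a stability property that regret matching lacks and that the CFR decomposition does not preserve. We show that this property is unnecessary. Adding a multiple of the learner's last displacement to each loss vector gives *any* predictive regret minimizer the negative movement term required for acceleration.

We develop two methods from this principle. **DampCFR.Plain** converges at rate $O(1/T)$ in every two-player zero-sum extensive-form game, and the duality gap of its last iterate tends to zero. **DampCFR.Phased** keeps each player's regret bounded independently of $T$ in multi-player general-sum games. Both use local regret-matching updates and one gradient per round. Both are invariant to the scale of the payoffs, require no tuning, and have $\widetilde O(\sqrt T)$ regret against arbitrary opponents.

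## 1 Introduction

In an extensive-form game with perfect recall, a player's expected cost is linear in its sequence-form strategy. Equilibria can therefore be computed by online linear optimization. In round $t$, each player picks $x_t$ from its strategy polytope $\mathcal X$ and observes a loss vector $\ell_t$ determined by the other players. Its regret is

$$\mathrm{Reg}_T=\max_{u\in\mathcal X}\sum_{t=1}^T\langle \ell_t,x_t-u\rangle. \tag{1.1}$$

In a two-player zero-sum game, the duality gap of the average strategies is the sum of the two regrets divided by $T$. In a general game, the largest regret divided by $T$ bounds the error of the empirical play as a coarse correlated equilibrium. Two properties are sought in such a solver: *locality* and *acceleration*.

### 1.1 Locality: Regret Matching at Every Information Set

CFR (Zinkevich et al., 2007) splits (1.1) into one small regret minimization problem per information set. The usual local learner is regret matching (Hart and Mas-Colell, 2000), its truncated version RM+ (Tammelin, 2014), or predictive RM+ (Farina et al., 2021). These rules need no projection and no step size. Each one adapts to the magnitude of its own counterfactual losses, which can vary greatly across the tree. CFR variants underlie the major results in computer poker (Bowling et al., 2015; Brown and Sandholm, 2018). Their guaranteed rate, however, is $O(T^{-1/2})$.

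### 1.2 Acceleration: Optimism and Stability

Optimistic learners converge at rate $O(1/T)$ in zero-sum games (Rakhlin and Sridharan, 2013). The reason is the RVU property (Syrgkanis et al., 2015): a player's regret bound contains a *negative* multiple of its own squared movement, which cancels the prediction error that this movement causes the opponent. Mirror descent with dilated regularizers brings this rate to extensive-form games (Farina et al., 2019b).

Doing the same within CFR has proved difficult. Farina et al. (2019a) obtained $O(T^{-3/4})$ with stable local learners and horizon-dependent step sizes. Farina et al. (2023) showed that RM+ and predictive RM+ are unstable, and gave a small game on which both exhibit a $T^{-1/2}$ rate numerically. Their Clairvoyant CFR attains $O(1/T)$, but it needs a step size and solves a joint fixed-point problem in each round.

Chakrabarti et al. (2024) attain $O(1/T)$ with a step size and a projection over the whole tree. Zhang et al. (2025) give a scale-invariant variant of predictive RM+ with an $O(1/T)$ rate in matrix games. To our knowledge, no such guarantee is known for CFR.

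### 1.3 Our Contributions and Techniques

These results leave the following question open. *Can CFR with regret matching converge at rate $O(1/T)$, using no step size and one gradient per round?*

We show that it can, once one term is added to the loss vector. Let $A$ bound the number of actions at an information set and let $H$ bound the depth. Let $W$ be the payoff scale defined in (2.2), which is at most the sum over leaves of chance probability times absolute payoff.

- **Method I (DampCFR.Plain).** In two-player zero-sum games, the average strategies have duality gap at most $5AH^2W/T$. The squared gaps of the individual iterates have a finite sum.
- **Method II (DampCFR.Phased).** In $n$-player general-sum games, each player's regret is $O(AH^2Wn\log^{7/2}n)$ for all $T$.

**Table 1.** Guarantees in two-player zero-sum games. "# Grad." counts gradient evaluations per round.

| Method | Uses CFR | Step-size-free | # Grad. | Rate |
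|---|---|---|---|---|
| CFR, CFR+, predictive CFR+ | yes | yes | 1 | $T^{-1/2}$ |
| Farina et al. (2019a) | yes | no | 1 | $T^{-3/4}$ |
| Clairvoyant CFR (Farina et al., 2023) | yes | no | $O(\log T)$ | $T^{-1}$ |
| Farina et al. (2019b); Chakrabarti et al. (2024) | no | no | 1 | $T^{-1}$ |
| Zhang et al. (2025), matrix games | n/a | yes | $O(1)$ | $T^{-1}$ |
| **DampCFR (Theorem 1)** | **yes** | **yes** | **1** | $T^{-1}$ |

**Technical Contributions.** We build on Zhao et al. (2025), who give two ways to obtain gradient-variation bounds for online ensembles. The first injects corrections into the losses and pays for them with the stability of the learners underneath. The second keeps the negative Bregman divergence that linearization usually discards. That divergence is independent of the algorithm, so unstable learners are allowed. It vanishes for linear losses, and they apply only the first technique to games.

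We inject a correction that is itself curved. The extracted Bregman divergence then pays for the correction, and no learner in the tree has to be stable. For general-sum games, we further convert large movement into negative regret and spend it on moving more slowly. The total squared movement is then bounded on every loss sequence.

**Organization.** Section 2 gives the setup, and Sections 3 and 4 present the two methods. Section 5 treats other local learners and unknown payoffs. Section 6 discusses related techniques, and Section 7 concludes. Proofs are in the appendices.

## 2 Problem Setup and Preliminaries

**Notations.** We write $[v]^+$ for the coordinatewise positive part, $\odot$ for the coordinatewise product, and $\mathbf 1$ for the all-ones vector. The Euclidean norm is $\|\cdot\|_2$. The Bregman divergence of $f$ is $\mathcal D_f(u,x)=f(u)-f(x)-\langle\nabla f(x),u-x\rangle$.

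### 2.1 Problem Setup

Consider a finite $n$-player extensive-form game with perfect recall, where $n\ge2$. We omit the player superscript when discussing one player.

A *sequence* $ja$ consists of an information set $j$ and an action $a$ available there. The player's last sequence before $j$ is $\mathrm{pa}(j)$, which may be the empty sequence $\varnothing$. Each information set has at most $A$ actions, where $A\ge2$. Each player acts at most $H$ times along any play. A behavioral strategy $b=(b_j)_j$ has sequence form $x[ja]=x[\mathrm{pa}(j)]\,b_j[a]$, with the convention $x[\varnothing]=1$. These vectors, indexed by nonempty sequences, form the polytope $\mathcal X$.

A leaf $z$ has chance probability $\pi(z)$. For player $i$, it has cost $c^i(z)$ and last sequence $\sigma^i(z)$. Up to a term independent of $x^i$, the expected cost of player $i$ is $\langle \ell^i(x),x^i\rangle$, where

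$$\ell^i(x)[\sigma]=\sum_{z:\,\sigma^i(z)=\sigma}\pi(z)c^i(z)\prod_{k\ne i}x^k[\sigma^k(z)].\tag{2.1}$$

In a two-player zero-sum game, the duality gap is $\mathrm{Gap}(x)=\sum_{i}\max_{u\in\mathcal X^i}\langle\ell^i(x),x^i-u\rangle$.

Set $\omega(z)=\pi(z)\max_i|c^i(z)|$, and define

$$w^i[\sigma]=\sum_{z:\,\sigma^i(z)=\sigma}\omega(z),\qquad W=\max_i\max_{x\in\mathcal X^i}\sum_z\omega(z)\,x[\sigma^i(z)].\tag{2.2}$$

Any larger $\omega$ also works. In particular, for costs in $[-1,1]$ one may take $\omega=\pi$, which uses no payoff information. Each player measures strategies and losses by

$$\|x\|^2=\sum_\sigma w[\sigma]x[\sigma]^2,\qquad \|g\|_*^2=\sum_{\sigma:\,w[\sigma]>0}\frac{g[\sigma]^2}{w[\sigma]}.$$

All losses and predictions below vanish wherever $w$ does, so $\langle g,x\rangle\le\|g\|_*\|x\|$.

**Lemma 1 (Loss Variation).** *For all strategy profiles $x,\tilde x$, every player $i$, and every $u\in\mathcal X^i$,*

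$$\|\ell^i(x)-\ell^i(\tilde x)\|_*^2\le\min\Big\{(n-1)\sum_{k\ne i}\|x^k-\tilde x^k\|^2,\ 2W\Big\},$$

*and both $\|x^i-u\|^2$ and $|\langle\ell^i(\tilde x),x^i-u\rangle|$ are at most $2W$.*

### 2.2 Predictive Counterfactual Regret Minimization

In each round, a predictive learner receives a prediction $m_t$, outputs $x_t$, and then receives a loss $g_t$.

**Definition 1.** A deterministic learner is *$R$-predictive* if, for all input sequences, all $T$, and all $u\in\mathcal X$,

$$\sum_{t=1}^T\langle g_t,x_t-u\rangle\le R\sqrt{E_T},\qquad\text{where } E_T=\sum_{t=1}^T\|g_t-m_t\|_*^2.$$

The definition places no restriction on how much the iterates move.

For a behavioral strategy $b$ and a vector $g$, define counterfactual losses, values, and regrets recursively:

$$Q_g^b[j,a]=g[ja]+\sum_{j':\,\mathrm{pa}(j')=ja}v_g^b[j'],\qquad v_g^b[j]=\langle Q_g^b[j],b_j\rangle,\qquad r_g^b[j]=v_g^b[j]\mathbf 1-Q_g^b[j].$$

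All three are linear in $g$. If $x$ is the sequence form of $b$, the standard CFR decomposition reads

$$\langle g,x-u\rangle=\sum_{j,a}u[ja]\,r_g^b[j,a].\tag{2.3}$$

*Predictive CFR* visits the information sets from the bottom up. At $j$, it passes the prediction $\widehat Q_{t,j}=Q_{m_t}^{b_t}[j]$ to a local learner, which returns $b_{t,j}$. This prediction depends only on choices already made below $j$. Once $g_t$ arrives, the local learner receives the loss $Q_{t,j}=Q_{g_t}^{b_t}[j]$.

**Lemma 2 (Composition).** *If every local learner has regret at most $\rho\,(\sum_t\|Q_{t,j}-\widehat Q_{t,j}\|_2^2)^{1/2}$, then predictive CFR is $\rho H\sqrt W$-predictive.*

**Challenges for Acceleration.** Prediction errors pass through the decomposition, but negative movement terms do not. Regret matching supplies no such term. Even when a local learner does, (2.3) weights it by the probability that the *comparator* reaches $j$. The opponent instead feels that movement in proportion to the probability that the *player* reaches $j$. A comparator that avoids a subtree therefore leaves the movement in that subtree uncancelled.

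## 3 Method I: Damping with an Injected Bregman Divergence

### 3.1 A Negative Term That Needs No Stability

Fix $\gamma>0$ and replace the linear loss by

$$f_t(x)=\langle\ell_t,x\rangle+\frac\gamma2\|x-x_{t-1}\|^2.$$

The base learner sees only the gradient of $f_t$ at its own decision:

$$g_t=\nabla f_t(x_t)=\ell_t+\gamma\,w\odot(x_t-x_{t-1}).\tag{3.1}$$

Following Zhao et al. (2025), we linearize without discarding the remainder: $f_t(x_t)-f_t(u)=\langle g_t,x_t-u\rangle-\mathcal D_{f_t}(u,x_t)$. Expanding both sides gives

$$\langle\ell_t,x_t-u\rangle=\langle g_t,x_t-u\rangle-\frac\gamma2\|x_t-x_{t-1}\|^2+\underbrace{\frac\gamma2\|u-x_{t-1}\|^2}_{\text{cost of the correction}}-\underbrace{\frac\gamma2\|u-x_t\|^2}_{\text{extracted divergence}}.\tag{3.2}$$

The divergence extracted in one round cancels the cost of the next correction. The added term in (3.1) also increases the prediction error, but that increase appears under a square root.

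**Lemma 3 (Damping).** *Suppose $\|x-u\|\le R$ on $\mathcal X$. Run an $R$-predictive learner with arbitrary predictions $m_t$ and the losses (3.1), for any $x_0\in\mathcal X$. Let*

$$V_T=\sum_{t=1}^T\|\ell_t-m_t\|_*^2,\qquad S_T=\sum_{t=1}^T\|x_t-x_{t-1}\|^2.$$

*Then $\sqrt{E_T}\le\sqrt{V_T}+\gamma\sqrt{S_T}$, and*

$$\mathrm{Reg}_T\le R\sqrt{V_T}+\gamma R\sqrt{S_T}+\frac\gamma2R^2-\frac\gamma2S_T\le R\sqrt{V_T}+\frac{3\gamma}2R^2-\frac\gamma4S_T.\tag{3.3}$$

The negative term is the movement of the sequence-form strategy itself. Applying the lemma to CFR as a whole thus removes both obstacles of Section 2.2.

### 3.2 Base Learner: Regret Matching with a Self-Consistent Prediction

Each information set stores a vector $q_{t,j}\ge0$, starting from $q_{0,j}=0$. It chooses $b_{t,j}$ so that

$$\big[q_{t-1,j}+\langle\widehat Q_{t,j},b_{t,j}\rangle\mathbf 1-\widehat Q_{t,j}\big]^+\ \text{ is a nonnegative multiple of } b_{t,j},\tag{3.4}$$

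and then performs the RM+ update

$$q_{t,j}=\big[q_{t-1,j}+\langle Q_{t,j},b_{t,j}\rangle\mathbf 1-Q_{t,j}\big]^+.\tag{3.5}$$

The predictive RM+ of Farina et al. (2021) has $b_{t-1,j}$ inside the bracket of (3.4). Section 5.1 covers that rule as well. Zhang et al. (2025) also choose a scalar shift implicitly, in their case to preserve the norm of the regret vector.

Condition (3.4) is a scalar equation involving only information set $j$. It always has a solution, which can be found in $O(A\log A)$ operations (Appendix B.2). We call predictive CFR with (3.4)–(3.5) the *regret-matching base learner*.

**Lemma 4 (Base Regret).** *Let $R=H\sqrt{AW}$. For all $u\in\mathcal X$ and all weights $0\le\alpha_1\le\dots\le\alpha_T$, the regret-matching base learner satisfies*

$$\sum_{t=1}^T\alpha_t\langle g_t,x_t-u\rangle\le\alpha_TR\sqrt{E_T},\qquad \sum_{t=1}^T\Big(\max_{u'\in\mathcal X}\langle m_t,x_t-u'\rangle\Big)^2\le R^2E_T.$$

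*In particular, it is $R$-predictive.*

### 3.3 Overall Algorithm and Convergence Guarantee

> **Algorithm 1: DampCFR.Plain (one player)**
>
> **Input:** base learner $\mathcal B$ and damping $\gamma>0$ (default $\gamma=1$).
>
> Play any $x_0$ and observe $\ell_0$. For $t=1,2,\dots$:
> 1. Send the prediction $m_t=\ell_{t-1}$ to $\mathcal B$ and receive $x_t$.
> 2. Play $x_t$ and observe $\ell_t$.
> 3. Send the loss $g_t=\ell_t+\gamma\,w\odot(x_t-x_{t-1})$ to $\mathcal B$.

**Theorem 1.** *Suppose both players of a two-player zero-sum game run Algorithm 1 with the regret-matching base learner and any common $\gamma>0$. Let $R^2=AH^2W$ and $C_\gamma=(1+\gamma)^2/\gamma$.*

*(i) The average $\bar x_T$ of the first $T$ profiles satisfies*

$$\mathrm{Gap}(\bar x_T)\le\frac{(C_\gamma+\gamma)R^2}{T},$$

*which is $5AH^2W/T$ for $\gamma=1$. The displayed bound also holds for any other $R$-predictive base learners with $R^2\ge2W$.*

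*(ii) For nondecreasing positive weights $\alpha_t$, the weighted average has gap at most $6C_\gamma R^2\alpha_T/\sum_{t\le T}\alpha_t$.*

*(iii) The iterates satisfy $\sum_{t=1}^\infty\mathrm{Gap}(x_t)^2\le(10C_\gamma R^2)^2$.*

*Against arbitrary opponents, a player running Algorithm 1 has $\mathrm{Reg}_T\le R\sqrt{2WT}+\frac{3\gamma}2R^2$.*

Part (ii) gives $O(1/T)$ for the linear and quadratic averages used in practice. Part (iii) shows that the last-iterate gap tends to zero and that the best iterate has gap $O(T^{-1/2})$.

**Remark 1 (No step size).** The theorem holds for every $\gamma>0$, so there is no threshold to respect. Multiplying all costs by a positive constant rescales $w$, $\ell_t$, and $q_{t,j}$ together and leaves the iterates unchanged. ◁

**Remark 2 (Game size).** Suppose $|c^i|\le1$. Leaves that share the same list of players' actions have total chance probability at most one. Hence $W$ is at most the number of such lists. In poker this is the number of betting sequences, regardless of the number of card deals. ◁

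## 4 Method II: Phased Damping for General-Sum Games

### 4.1 Trading Negative Regret for Slower Movement

The proof of Theorem 1 bounds the movement by using the nonnegativity of the sum of regrets. That property fails in general-sum games. However, (3.3) shows that a player whose movement exceeds a large multiple of $R^2$ has earned negative regret of order $\gamma R^2$, up to its prediction error. This credit pays for a restart with four times the damping.

Restarts alone leave movement of order $R^2$ in each phase. To make these contributions summable, phase $k$ queries the base learner once every $K=k^2$ rounds and interpolates between its outputs. Spreading a displacement over $K$ rounds divides its squared movement by $K$. Interpolation also makes the play lag behind the base learner. We compensate by extrapolating the block loss, which turns the leading cost of the lag into a telescoping sum.

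### 4.2 Overall Algorithm and Regret Guarantee

> **Algorithm 2: DampCFR.Phased (one player)**
>
> **Input:** an $R$-predictive base learner and the value $R$.
>
> Play any $x_0$ and observe $\ell_0$. For phases $k=1,2,\dots$, set $K=k^2$ and $\gamma=4^k$, and start a fresh base learner $\mathcal B$. Let $y_0$ and $\lambda_0$ be the latest strategy played and loss observed. For blocks $s=1,2,\dots$:
> 1. Send the prediction $K\lambda_{s-1}$ to $\mathcal B$ and receive $y_s$.
> 2. For $\tau=1,\dots,K$, play $y_{s-1}+\frac\tau K(y_s-y_{s-1})$ and observe the loss $\ell_{s,\tau}$.
> 3. Set $\lambda_s=\ell_{s,K}$ and $h_s=\sum_{\tau=1}^K\ell_{s,\tau}+\frac{K-1}2(\lambda_s-\lambda_{s-1})$.
> 4. Send the loss $h_s+\gamma\,w\odot(y_s-y_{s-1})$ to $\mathcal B$.
> 5. If $\sum_{s'\le s}\|y_{s'}-y_{s'-1}\|^2\ge56R^2$, end the phase.

**Theorem 2.** *Suppose $\|x-u\|\le R$ and $|\langle\ell_t,x-u\rangle|\le R^2$ for all $x,u\in\mathcal X$ and $t\ge0$. Let $V_T=\sum_{t=1}^T\|\ell_t-\ell_{t-1}\|_*^2$. For every such loss sequence and every $T$, Algorithm 2 satisfies*

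$$\sum_{t=1}^T\|x_t-x_{t-1}\|^2\le94R^2,\qquad \mathrm{Reg}_T\le16R^2+6R\sqrt{V_T}\,\log_2^{7/2}\Big(2+\frac{27\sqrt{V_T}}R\Big).$$

The movement bound does not depend on what the other players do. Lemma 1 therefore bounds each player's $V_T$ directly, with no cancellation across players.

**Corollary 1.** *Suppose all $n$ players of a general-sum game run Algorithm 2 with the regret-matching base learner and $R^2=AH^2W$. Then, for every player and every $T$,*

$$\mathrm{Reg}_T\le AH^2W\big(16+60\,n\log_2^{7/2}(270n)\big).$$

*Thus the empirical play is an $O(1/T)$-approximate coarse correlated equilibrium. Against arbitrary opponents, the regret is $O(R^2+R\sqrt{WT}\log^{7/2}(2T))$.*

**Remark 3.** The first phase is Algorithm 1 with $\gamma=4$. In two-player zero-sum self-play it never ends, because (B.4) bounds the movement by $19R^2$. Algorithm 2 therefore also satisfies parts (i)–(iii) of Theorem 1, without knowing that the game is zero-sum. ◁

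## 5 Implications and Extensions

### 5.1 Other Local Learners

Lemma 2 and Theorem 1(i) cover any local learner with a square-root prediction bound. The next result covers fixed-step optimistic learners, such as those used by Farina et al. (2019a), and the original predictive RM+ rule. Define the local scale $W_j=\max_{b,a}Q_w^b[j,a]$. Information sets with $W_j=0$ receive only zero vectors and are ignored throughout.

**Corollary 2.** *Suppose both players of a zero-sum game run Algorithm 1 with $\gamma=1$, using predictive CFR as the base learner.*

*(i) Suppose each local learner has regret at most $\beta/\eta_j+\eta_j\sum_t\|Q_{t,j}-\widehat Q_{t,j}\|_2^2$, where $\eta_j=1/(8HW_j)$. Then*
$$\mathrm{Gap}(\bar x_T)\le(16\beta H^2+2)W/T.$$

*(ii) Suppose each local learner is the original predictive RM+, updated with the loss $Q_{t,j}+W_j(b_{t,j}-b_{t-1,j})$. The added term is not passed to the parent. Then*
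$$\mathrm{Gap}(\bar x_T)\le(5AH^2+6A^2H)W/T.$$

### 5.2 Unknown Payoffs

A player that knows neither the payoffs nor the chance probabilities can set its damping from its observations.

**Corollary 3.** *Modify Algorithm 1 with the regret-matching base learner as follows. Use $w=\mathbf 1$ and $\gamma_t=\max_{0\le s\le t}\|\ell_s\|_2$, and keep the initial strategy while all observed losses are zero. This learner is invariant to positive rescaling of its loss sequence. If both players of a zero-sum game use it, then $\mathrm{Gap}(\bar x_T)\le C/T$, where $C$ depends only on the game and the initial profile.*

## 6 Discussions

**Comparison with Reward Transformations.** Perturbing losses toward a reference strategy is an established route to last-iterate convergence (Perolat et al., 2021; Abe et al., 2024). It has also been used within CFR (Liu et al., 2023; Meng et al., 2023). Those methods hold the reference fixed for many rounds and exploit the strong monotonicity of the perturbed game. In (3.1), the reference changes every round, so the bias telescopes and no perturbed game has to be solved.

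**Comparison with General-Sum Dynamics.** Polylogarithmic regret is known for specific regularized dynamics (Daskalakis et al., 2021; Farina et al., 2022; Soleymani et al., 2025). The idea of slowing down when regret is negative comes from the latter two works. Horizon-independent bounds for purpose-built dynamics in normal-form games were announced in 2026 (Liu et al., 2026; Abbadi et al., 2026).

Such dynamics could also be run inside CFR by treating each information set as a player. That route requires their particular local learners and step sizes. We do not claim the first horizon-independent bound in general-sum games. The contribution of Theorem 2 is to obtain one from an arbitrary predictive learner, including regret-matching CFR.

**Scope.** Our results concern damped losses and bottom-up predictions. They do not give an $O(1/T)$ rate for unmodified CFR+ or predictive CFR+. The analysis assumes exact gradients and exact arithmetic, and we make no claim about empirical performance.

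## 7 Conclusion

We showed that CFR with regret matching can attain $O(1/T)$ rates with no step size and one gradient per round. An injected quadratic correction supplies the negative movement term, and the Bregman divergence left by linearization pays for it.

Three questions remain. Can the factor $AH^2$ be reduced? Does the last iterate admit an explicit rate? Does a similar black-box reduction exist for swap regret, where the comparator moves with the learner and (3.2) no longer telescopes?

## Appendix A. Omitted Proofs for Section 2

### A.1 Proof of Lemma 1

Let $\theta(z)=\prod_{k\ne i}x^k[\sigma^k(z)]$, and define $\tilde\theta$ in the same way from $\tilde x$. Applying Cauchy–Schwarz to each coordinate of (2.1) gives

$$\|\ell^i(x)-\ell^i(\tilde x)\|_*^2\le\sum_z\omega(z)\big(\theta(z)-\tilde\theta(z)\big)^2.$$

All factors lie in $[0,1]$, so

$$|\theta(z)-\tilde\theta(z)|\le\sum_{k\ne i}\big|x^k[\sigma^k(z)]-\tilde x^k[\sigma^k(z)]\big|.$$

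Squaring, applying Cauchy–Schwarz over $k$, and summing over $z$ gives the first bound. For any $k\ne i$, we also have $(\theta(z)-\tilde\theta(z))^2\le x^k[\sigma^k(z)]+\tilde x^k[\sigma^k(z)]$, which gives the bound $2W$.

Finally, $|\ell^i(\tilde x)|\le w^i$ and $|x^i-u|\le\mathbf 1$ coordinatewise. Both remaining quantities are therefore at most $\langle w^i,x^i+u\rangle\le2W$. ∎

### A.2 Proof of Lemma 2

**Regret Decomposition.** Since $\sum_au[ja]=u[\mathrm{pa}(j)]$,

$$\sum_{j,a}u[ja]\,r_g^b[j,a]=\sum_ju[\mathrm{pa}(j)]v_g^b[j]-\langle g,u\rangle-\sum_{j:\,\mathrm{pa}(j)\ne\varnothing}u[\mathrm{pa}(j)]v_g^b[j].$$

Only the values with $\mathrm{pa}(j)=\varnothing$ remain, and they sum to $\langle g,x\rangle$. This proves (2.3). Consequently, the regret against $u$ is at most $\sum_ju[\mathrm{pa}(j)]\,\mathrm{Reg}_{T,j}$, where $\mathrm{Reg}_{T,j}$ is the local regret at $j$.

**Tree Estimates.** Let $\|\delta\|_{*,j}^2$ be the part of $\|\delta\|_*^2$ contributed by sequences at or below $j$. We can write $Q_\delta^b[j,a]=\sum_\sigma p_\sigma\delta[\sigma]$, where $\sigma$ ranges over sequences at or below $ja$ and $p_\sigma\in[0,1]$ is the player's conditional reach probability. Here $\sum_\sigma p_\sigma^2w[\sigma]\le Q_w^b[j,a]\le W_j$. Different actions have disjoint subtrees, so Cauchy–Schwarz gives

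$$\|Q_\delta^b[j]\|_2^2\le W_j\|\delta\|_{*,j}^2.$$

Put $E_{T,j}=\sum_t\|g_t-m_t\|_{*,j}^2$. Each sequence lies at or below at most $H$ information sets, so

$$\sum_t\|Q_{t,j}-\widehat Q_{t,j}\|_2^2\le W_jE_{T,j},\qquad\sum_jE_{T,j}\le HE_T.\tag{A.1}$$

The information sets at a given depth have disjoint subtrees. Consider the strategy $x$ that follows $u$ above that depth and attains $W_j$ in each of those subtrees. The sum of $u[\mathrm{pa}(j)]W_j$ over that depth is at most $\langle w,x\rangle\le W$. Summing over depths,

$$\sum_ju[\mathrm{pa}(j)]W_j\le HW.\tag{A.2}$$

Since $u\le\mathbf 1$, Cauchy–Schwarz then gives, for any numbers $\xi_j\ge0$,

$$\sum_ju[\mathrm{pa}(j)]\sqrt{W_j}\,\xi_j\le\Big(HW\sum_j\xi_j^2\Big)^{1/2}.\tag{A.3}$$

**Overall Regret Analysis.** By (A.1), $\mathrm{Reg}_{T,j}\le\rho\sqrt{W_jE_{T,j}}$. Applying (A.3) with $\xi_j=\rho\sqrt{E_{T,j}}$ bounds the regret by $\rho H\sqrt{WE_T}$. ∎

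This proof, and that of Lemma 4, uses only $w\ge0$ and $W\ge\max_{x\in\mathcal X}\langle w,x\rangle$.

## Appendix B. Omitted Proofs for Section 3

### B.1 Proof of Lemma 3

Since $\|w\odot d\|_*=\|d\|$, Minkowski's inequality gives $\sqrt{E_T}\le\sqrt{V_T}+\gamma\sqrt{S_T}$. Summing (3.2) gives

$$\sum_t\langle\ell_t,x_t-u\rangle\le\sum_t\langle g_t,x_t-u\rangle+\frac\gamma2\|u-x_0\|^2-\frac\gamma2S_T.\tag{B.1}$$

Definition 1 holds for all input sequences, so it applies even though $g_t$ depends on $x_t$. This proves the first inequality in (3.3). The second follows from $R\sqrt{S_T}\le R^2+S_T/4$. ∎

### B.2 Solving (3.4) and Proof of Lemma 4

**Existence and Computation.** Drop the indices $t$ and $j$, and let $\nu_0=\min_a(\widehat Q[a]-q[a])$. If some minimizer $a$ has $q[a]=0$, play that action. Then $\langle\widehat Q,b\rangle=\nu_0$, and the vector in (3.4) is zero.

Otherwise, consider the continuous function

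$$\phi(\nu)=\sum_a\big[q[a]+\nu-\widehat Q[a]\big]^+\big(\nu-\widehat Q[a]\big).$$

It is negative just above $\nu_0$ and positive for large $\nu$. Take its smallest root $\nu>\nu_0$, and let $b$ be the normalization of the nonzero vector $[q+\nu\mathbf 1-\widehat Q]^+$. The equation $\phi(\nu)=0$ says that $\nu=\langle\widehat Q,b\rangle$, so (3.4) holds.

The function $\phi$ is quadratic between consecutive breakpoints $\widehat Q[a]-q[a]$. Sorting these and scanning once finds the root. With ties broken by index, the selected $b$ is unchanged when $q$ and $\widehat Q$ are scaled by a common positive factor.

**Local Regret Analysis.** We first record the predictive RM+ potential inequality, keeping its negative term. Let $q\ge0$ and $\tilde q=[q+\hat r]^+$, and suppose $\langle\tilde q,r\rangle=0$. We have $q+r\le\tilde q+r-\hat r$ and $\langle\tilde q,\hat r\rangle=\|\tilde q\|_2^2-\langle\tilde q,q\rangle$. Therefore

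$$\begin{aligned}\|[q+r]^+\|_2^2&\le\|\tilde q+r-\hat r\|_2^2=\|q\|_2^2-\|\tilde q-q\|_2^2+\|r-\hat r\|_2^2\\&\le\|q\|_2^2-\|[\hat r]^+\|_2^2+\|r-\hat r\|_2^2.\end{aligned}\tag{B.2}$$

The last step holds because $\tilde q[a]-q[a]=\hat r[a]$ whenever $\hat r[a]>0$.

Next, for any vector $d$ with at most $A$ entries and any distribution $b$,

$$\|\langle d,b\rangle\mathbf 1-d\|_2^2\le\max_{a'}\sum_a(d[a']-d[a])^2\le\sum_{a<a'}(d[a]-d[a'])^2\le A\|d\|_2^2,\tag{B.3}$$

where the first step uses convexity in $b$.

Let $r_{t,j}=r_{g_t}^{b_t}[j]$ and $\hat r_{t,j}=r_{m_t}^{b_t}[j]$. Since $\langle r_{t,j},b_{t,j}\rangle=0$, condition (3.4) supplies the orthogonality needed in (B.2). Summing (B.2) over $t$ and using (B.3) and (A.1),

$$\|q_{T,j}\|_2^2+\sum_t\|[\hat r_{t,j}]^+\|_2^2\le A\sum_t\|Q_{t,j}-\widehat Q_{t,j}\|_2^2\le AW_jE_{T,j}.$$

**Overall Regret Analysis.** By (3.5), $r_{t,j}\le q_{t,j}-q_{t-1,j}$ coordinatewise. Summation by parts and $q_{t,j}\ge0$ give $\sum_t\alpha_tr_{t,j}\le\alpha_Tq_{T,j}$. By (2.3), (A.3), and (A.1),

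$$\sum_t\alpha_t\langle g_t,x_t-u\rangle\le\alpha_T\sum_ju[\mathrm{pa}(j)]\,\|q_{T,j}\|_2\le\alpha_TH\sqrt{AWE_T}.$$

Similarly, (2.3) and (A.3) give

$$0\le\max_{u'}\langle m_t,x_t-u'\rangle\le\Big(HW\sum_j\frac{\|[\hat r_{t,j}]^+\|_2^2}{W_j}\Big)^{1/2}.$$

Squaring and summing over $t$ yields at most $HWA\sum_jE_{T,j}\le R^2E_T$. ∎

### B.3 Proof of Theorem 1

Since $R^2\ge2W$, Lemma 1 verifies the diameter condition of Lemma 3. It also gives $V_T^1\le S_T^2$ and $V_T^2\le S_T^1$, where superscripts index players. With $S=S_T^1+S_T^2$, it follows that

$$\sum_i\sqrt{V_T^i}\le\sum_i\sqrt{S_T^i}\le\sqrt{2S},\qquad\sum_i\sqrt{E_T^i}\le(1+\gamma)\sqrt{2S}.$$

**Uniform Average.** Adding the first inequality of (3.3) for the two players gives

$$0\le T\,\mathrm{Gap}(\bar x_T)=\sum_i\mathrm{Reg}_T^i\le(1+\gamma)R\sqrt{2S}+\gamma R^2-\frac\gamma2S.$$

The maximum of the right side over $S\ge0$ is $(C_\gamma+\gamma)R^2$. This proves (i) for any $R$-predictive base learners.

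**Movement.** In the same display, use $(1+\gamma)R\sqrt{2S}\le\gamma S/4+2C_\gamma R^2$. Rearranging gives

$$S\le\big(8(1+1/\gamma)^2+4\big)R^2\le12(1+1/\gamma)^2R^2.\tag{B.4}$$

In particular, $\sqrt{2S}\le5(1+1/\gamma)R$.

**Weighted Average.** Multiply (3.2) by $\alpha_t$ and sum. By summation by parts, its last two terms contribute at most $\gamma\alpha_TR^2/2$. By Lemma 4, the two weighted regrets sum to at most

$$\alpha_T\big((1+\gamma)R\sqrt{2S}+\gamma R^2\big)\le6C_\gamma R^2\alpha_T.$$

Dividing by $\sum_t\alpha_t$ proves (ii).

**Individual Iterates.** For each player,

$$\max_u\langle\ell_t,x_t-u\rangle\le\max_u\langle m_t,x_t-u\rangle+R\|\ell_t-m_t\|_*.$$

Minkowski's inequality and Lemma 4 give

$$\Big(\sum_{t\le T}\mathrm{Gap}(x_t)^2\Big)^{1/2}\le R\sum_i\Big(\sqrt{E_T^i}+\sqrt{V_T^i}\Big)\le(2+\gamma)R\sqrt{2S}\le10C_\gamma R^2.$$

Letting $T\to\infty$ proves (iii).

**Arbitrary Opponents.** Lemma 1 gives $V_T\le2WT$. Substitute this into the second inequality of (3.3). ∎

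## Appendix C. Omitted Proofs for Section 4

### C.1 Proof of Theorem 2

**Movement.** Before any block starts, the sum in step 5 is below $56R^2$, and the block adds at most $R^2$. Block $s$ contributes at most $\|y_s-y_{s-1}\|^2/K$ to the squared movement of the play. There is no jump between blocks or phases. The total is therefore at most $57R^2\sum_{k\ge1}k^{-2}\le94R^2$.

**Regret Decomposition.** Fix $u\in\mathcal X$ and a phase $k$. Put

$$c=\sum_{\tau=1}^K\Big(1-\frac\tau K\Big)=\frac{K-1}2,\qquad e_s=\sum_{\tau=1}^K\Big(1-\frac\tau K\Big)(\ell_{s,\tau}-\lambda_{s-1}),\qquad\Phi_s=\langle\lambda_s,y_s-u\rangle.$$

The regret against $u$ in a complete block $s$ equals

$$\begin{aligned}&\Big\langle\sum_\tau\ell_{s,\tau},\,y_s-u\Big\rangle-\langle c\lambda_{s-1}+e_s,\,y_s-y_{s-1}\rangle\\&\qquad=\langle h_s,y_s-u\rangle-c(\Phi_s-\Phi_{s-1})-\langle e_s,y_s-y_{s-1}\rangle.\end{aligned}\tag{C.1}$$

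Let $v_s$ be the contribution of block $s$ to $V_T$. By Cauchy–Schwarz, $\|\ell_{s,\tau}-\lambda_{s-1}\|_*\le\sqrt{Kv_s}$ for every $\tau$. Since $K^{3/2}=k^3$,

$$\|h_s-K\lambda_{s-1}\|_*\le\tfrac32k^3\sqrt{v_s},\qquad\|e_s\|_*\le\tfrac12k^3\sqrt{v_s}.$$

**Phase Regret Analysis.** Let $U_k$ be the contribution of phase $k$ to $V_T$. Let $P_k\le57R^2$ be the sum of $\|y_s-y_{s-1}\|^2$ over the blocks of this phase completed by time $T$. We sum the three terms of (C.1) over those blocks.

- By Lemma 3, applied to the losses $h_s$, the first terms sum to at most $\frac32k^3R\sqrt{U_k}+\frac32\gamma R^2-\frac\gamma4P_k$.
- The second terms telescope to at most $2cR^2\le KR^2$.
- By Cauchy–Schwarz, the third terms sum to at most $\frac12k^3\sqrt{U_kP_k}\le4k^3R\sqrt{U_k}$.

An incomplete final block adds at most $KR^2$. Since $2K=2k^2\le4^k/2=\gamma/2$, the regret in phase $k$ is at most

$$4^k\Big(2R^2-\frac{P_k}4\Big)+6k^3R\sqrt{U_k}.\tag{C.2}$$

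**Overall Regret Analysis.** Let round $T$ belong to phase $\kappa$. Every earlier phase has $P_k\ge56R^2$. We sum (C.2) and use $\sum_{k\le\kappa}k^3\sqrt{U_k}\le\kappa^{7/2}\sqrt{V_T}$:

$$\begin{aligned}\mathrm{Reg}_T&\le-12R^2\sum_{k<\kappa}4^k+2\cdot4^\kappa R^2+6\kappa^{7/2}R\sqrt{V_T}\\&=16R^2-2\cdot4^\kappa R^2+6\kappa^{7/2}R\sqrt{V_T}.\end{aligned}$$

If the last two terms have a nonpositive sum, the claim follows. Otherwise $4^\kappa<3\kappa^{7/2}\sqrt{V_T}/R$. Since $\kappa^{7/2}\le9\cdot2^\kappa$ for all $\kappa\ge1$, this forces $2^\kappa<27\sqrt{V_T}/R$. Dropping the negative term and substituting this bound on $\kappa$ proves the theorem. ∎

### C.2 Proof of Corollary 1

Lemmas 1 and 4 verify the assumptions of Theorem 2, because $R^2\ge2W$. The movement bound of Theorem 2 and Lemma 1 give $V_T^i\le94(n-1)^2R^2$ for every player. Hence $\sqrt{V_T^i}\le10(n-1)R$, and the regret bound of Theorem 2 gives the first claim. Against arbitrary opponents, use $V_T\le2WT\le R^2T$ instead. ∎

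## Appendix D. Omitted Proofs for Section 5

### D.1 Proof of Corollary 2

**Fixed-Step Learners.** By (2.3), (A.1), and (A.2), the base regret is at most $8\beta H^2W+E_T/8$. With $\gamma=1$, we have $E_T\le2V_T+2S_T$, so $\sum_iE_T^i\le4S$. Adding (B.1) for the two players gives

$$T\,\mathrm{Gap}(\bar x_T)\le16\beta H^2W+\frac S2+2W-\frac S2,$$

which proves (i).

**Original Predictive RM+.** Fix $j$ and drop its index from the local vectors. Write $d_t=b_t-b_{t-1}$ and $Q_t'=Q_t+W_jd_t$. The rule uses

$$\hat r_t=\langle\widehat Q_t,b_{t-1}\rangle\mathbf 1-\widehat Q_t,\qquad r_t=\langle Q_t',b_t\rangle\mathbf 1-Q_t'.$$

Because $|m_t|\le w$ coordinatewise, $\|\widehat Q_t\|_2\le\sqrt A\,W_j$. By (B.3),

$$\|r_t-\hat r_t\|_2\le\sqrt A\,\|Q_t'-\widehat Q_t\|_2+\sqrt A\,|\langle\widehat Q_t,d_t\rangle|\le\sqrt A\,\|Q_t-\widehat Q_t\|_2+2AW_j\|d_t\|_2.$$

Let $M=\sum_t\|d_t\|_2^2$. By (B.2) and (A.1), the local regret on the losses $Q_t'$ is at most

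$$\|q_T\|_2\le\sqrt{AW_jE_{T,j}}+2AW_j\sqrt M.$$

Now apply (B.1) on the simplex, with the Euclidean norm and damping $W_j$. The local regret on the losses $Q_t$ is at most

$$\sqrt{AW_jE_{T,j}}+W_j\big(2A\sqrt M+1-M/2\big)\le\sqrt{AW_jE_{T,j}}+3A^2W_j.$$

By (A.1)–(A.3), the base regret is at most $H\sqrt{AWE_T}+3A^2HW$. The proof of Theorem 1(i) applies with this additive term for each player, which proves (ii). ∎

### D.2 Proof of Corollary 3

Rescaling the loss sequence rescales $\gamma_t$, $m_t$, $g_t$, and $q_{t,j}$ by the same factor, so the strategies are unchanged. While all observed losses are zero, every strategy satisfies (3.4). Keeping the initial strategy is therefore a valid choice.

Both norms are now Euclidean. Lemma 4 holds with $R^2=AH^2\max_i\max_{x\in\mathcal X^i}\|x\|_1$, and $R$ bounds the diameters. Let $L$ be the spectral norm of the sequence-form payoff matrix, so that $V_T^1\le L^2S_T^2$ and $V_T^2\le L^2S_T^1$.

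If neither player ever observes a nonzero loss, the gap is zero. Otherwise, let $\underline\gamma$ be the smallest positive value taken by either player's $\gamma_t$. It exists because both sequences are nondecreasing. Let $\overline\gamma$ be the largest norm of any loss vector in the game. A player moves in round $t$ only if $\gamma_t\ge\underline\gamma$.

Sum (3.2) with $\gamma_t$ in place of $\gamma$. By summation by parts, its last two terms contribute at most $\overline\gamma R^2/2$ per player. Consequently,

$$T\,\mathrm{Gap}(\bar x_T)\le(L+\overline\gamma)R\sqrt{2S}+\overline\gamma R^2-\frac{\underline\gamma}2S\le\Big(\frac{(L+\overline\gamma)^2}{\underline\gamma}+\overline\gamma\Big)R^2.\qquad∎$$
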